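# What Is an Audience Worth? Superlinear Engagement and Experimenting on Veterans

Claude

*Autonomous unpublished manuscript*

A recommendation platform tests new content on the same users from whom it earns clicks, and each failed test may cost it a user. We ask how many clicks it can collect from $\Lambda$ users when new cards are unlimited, no user sees a card twice, and only churn ends a user's stay. Suppose click through rates have a Beta$(\alpha,\beta)$ prior and users churn only after cards they do not click. We prove that the optimum is asymptotic to an explicit constant times $\Lambda^{1+1/(\beta+1)}$. This value is attained by a policy that never looks at a user's type: it shows the best known cards down to a cutoff and experiments on whoever remains. We also solve the transition regime in which base churn begins to limit this growth. There, types matter only through the ratio of base churn to miss-induced churn. Finally, without base churn, the optimum exceeds the value of the best blind randomization by a factor below $(\beta+2)^{1/(\beta+1)}$, and this bound is sharp.

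*Key words*: recommendation system; learning; churning; data network effects; infinitely many arms

## 1. Introduction

The paper *Churning while Learning* (Anonymous n.d., henceforth CWL) models content recommendation with three ingredients. The click through rate (CTR) of a new piece of content, or *card*, has a Beta prior. A user of type $k$ churns with probability $q_k$ after a click and $q_k+\delta_k$ after a *miss*. No user is shown the same card twice. For two stages, one new card and a given experimentation budget, CWL proves that users should be ranked by a type-specific coefficient, and it quantifies the loss from choosing them at random.

Over a longer horizon, these ingredients form a feedback loop. A larger audience can screen more cards, better cards keep users longer, and users who stay longer need more cards. The value of a user therefore depends on how many other users there are. What, then, is an audience worth, and which part of it should be spent on experiments?

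### 1.1. Our Contributions

1. **The value of an audience.** We find the optimal expected number of clicks, with its leading constant, over all adaptive policies (Theorem 1). Without base churn, each user is worth order $\Lambda^{1/(\beta+1)}$ clicks, and the constant is an explicit integral (Theorem 2).

2. **Whom to experiment on.** It is asymptotically optimal to start experimenting on a user once the miss rate of their best unseen card, plus $q_k/\delta_k$, exceeds a cutoff common to all types. If the ratios $q_k/\delta_k$ agree, observing types has no first-order value, however different the churn rates are.

3. **The cost of blind randomization.** We find the value of the best policy that experiments on a randomly chosen group of users. Without base churn, we determine the best and worst cases of its loss over all populations (Theorem 3). The loss is positive even when users are identical.

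### 1.2. Literature Review

**Infinitely many arms.** Berry et al. (1997) introduced the Bernoulli bandit with an unlimited supply of arms. Bonald and Proutière (2013) and Chan and Hu (2018) obtained the sharp constant in its regret, which has order $n^{\beta/(\beta+1)}$ over $n$ pulls. There the number of pulls is fixed and one good arm suffices. Here the number of pulls depends on the policy, and each user needs a growing number of good arms. We borrow two devices from this literature: revealing an arm at its first failure, and Bonald and Proutière's idea of following a short screening test with a longer one.

**Learning with churn.** Ben-Porat et al. (2022) and Yang et al. (2022) study successive users who may leave after a poor recommendation. Yang et al. obtain a sharp logarithmic regret bound by exploring in the user state where mistakes cost least. Both papers use a fixed set of repeatable arms, so the value per user is bounded.

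**No repetition.** Ariu et al. (2020) bound regret when an item cannot be recommended twice to a user, in a model without churn. Ordering known cards for one user is the classical quiz problem (see Bertsekas and Castañon 1999), which Lemma 1 adapts.

**Returns to scale.** Hagiu and Wright (2023) study competition given a learning curve. Su et al. (2023) measure how exploration helps users by enlarging the catalog, and Shen et al. (2026) use order statistics to price an exogenous reduction of the catalog. We derive the catalog, user lifetimes and returns to scale together from optimal experimentation. We know of no earlier result that gives even the growth exponent for this problem.

Section 2 presents the model, Section 3 the results, and Section 4 some numerical values. Section 5 concludes. Proofs are in the appendices.

## 2. Model and Preliminaries

### 2.1. Model and Notation

Cards $1,2,\dots$ have independent unknown *miss rates* $\varepsilon_j=1-\mathrm{CTR}_j$. Their known distribution function satisfies
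$$F(x)\sim c\,x^\beta\qquad(x\downarrow0)$$
for some $c,\beta>0$. A Beta$(\alpha,\beta)$ prior on the CTR has this form with $c=1/(\beta\,\mathsf B(\alpha,\beta))$. A card is *opened* when it is first shown. Without loss of generality, cards are opened in numerical order.

There are $\Lambda$ users, served one after another. Each independently has type $k\in[K]$ with probability $\lambda_k>0$, and the platform observes the type. The platform shows the user distinct cards, one at a time, and observes each outcome. After each impression the user churns with probability $q_k$ following a click and $q_k+\delta_k$ following a miss, where $0<\delta_k<1$. The platform may also let a user go. Let $\mathcal R(\pi)$ be the expected total number of clicks under policy $\pi$, and let $\mathcal R^*=\sup_\pi\mathcal R(\pi)$.

We write
$$\gamma=\frac{\beta}{\beta+1},\qquad L=(c\Lambda)^{1/(\beta+1)},\qquad D=\sum_k\frac{\lambda_k}{\delta_k},\qquad \delta_-=\min_k\delta_k .$$
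Limits are taken as $\Lambda\to\infty$ with $F$, $\lambda_k$ and $\delta_k$ fixed, and with
$$q_k=\kappa_k/L\quad\text{for fixed }\kappa_k\ge0 .$$
When $\kappa=0$, there is no base churn and no parameter varies with $\Lambda$. Since a user yields at most $1/q_k$ expected clicks, positive $\kappa_k$ describes the audience size at which base churn begins to limit growth. We write $o_P(1)$ for a term that tends to zero in probability.

### 2.2. Preliminary Observations

**Observation 1: Each user is a budget of misses.** Each miss triggers churn with probability at least $\delta_k$. Hence user $i$ misses at most $G_i$ times, where $G_i$ is geometric with parameter $\delta_k$ given the type. The $G_i$ are i.i.d. with mean $D$, and $G_i$ is independent of the history before user $i$. In particular, with probability tending to one there are at most $2D\Lambda$ misses in total.

**Observation 2: Only $O(\Lambda)$ cards are opened.** Given the past, each opening is followed by churn with probability at least $\delta_-\mathbb E[\varepsilon]$. So the number $N$ of opened cards satisfies $\mathbb E[N^2]=O(\Lambda^2)$. Moreover, with probability tending to one, every user opens $O(\log\Lambda)$ cards. The event $\{N\ge j\}$ is independent of the miss rates and outcomes of cards $j,j+1,\dots$, so Wald's identities apply to sums over opened cards.

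**Observation 3: The relevant miss rates have order $1/L$.** For fixed $x\geq 0$,
$$\Lambda F(x/L)=L\,(x^\beta+o(1)).\tag{1}$$
Thus screening order $\Lambda$ cards yields order $L$ cards with miss rates of order $1/L$. This is about as many such cards as one user can see before churning.

## 3. Optimal Policy and the Value of an Audience

### 3.1. Warm-up Analysis

We first motivate the limiting quantities. The proofs use their definitions and elementary properties, and do not rely on the heuristics.

Screening a card costs about one miss. After $m\Lambda$ experimental misses, (1) suggests that the card ranked $tL$ has miss rate $(t/m)^{1/\beta}/L$. A type $k$ user who is shown the best cards in order then survives $tL$ impressions with probability about
$$S_k(t,m):=\exp\left(-\kappa_kt-\delta_k\gamma\,t^{1/\gamma}m^{-1/\beta}\right),\qquad S_k(t,0):=\mathbb I\{t=0\}.$$
A survivor can supply about $1/\delta_k$ further experimental misses. If each is worth $LP$ clicks, the user's value in units of $L$ is
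$$H_k(m,P):=\sup_{t\ge0}\left\{\int_0^tS_k(s,m)\,ds+\frac{P}{\delta_k}S_k(t,m)\right\}.\tag{2}$$
For $m>0$, the derivative of the objective in $t$ is $S_k(t,m)\,[1-P(\kappa_k/\delta_k+(t/m)^{1/\beta})]$. For $P>0$, the supremum is therefore attained at
$$t=m\,x_k(P)^\beta,\qquad x_k(P):=\left(\frac1P-\frac{\kappa_k}{\delta_k}\right)^+.\tag{3}$$
We set $x_k(0)=\infty$.

Let $H=\sum_k\lambda_kH_k$ and $r(m)=H(m,0)$. The function $r$ is continuous and increasing, with $r(0)=0$. The function $H$ is nondecreasing in $m$, and is continuous and strictly increasing in $P$. It satisfies
$$\max\{r(m),PD\}\le H(m,P)\le r(m)+PD.\tag{4}$$

We thus face an autonomous control problem with one state variable, $m$, and Hamiltonian $H$. Classically, such a problem is solved along a level curve of its Hamiltonian. For $h\ge0$, define
$$P_h(m):=\min\{P\ge0:H(m,P)\ge h\},\qquad A(h):=\int_0^\infty P_h(m)\,dm .$$
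Here $A(h)$ is the area of $\{(m,P)\in\mathbb R_+^2:H(m,P)<h\}$. The price $P_h$ is nonincreasing in $m$, is at most $h/D$, and satisfies
$$H(m,P_h(m))=\max\{h,r(m)\}.\tag{5}$$
Finally, set
$$v:=\max_{h\ge0}\{h-A(h)\}.\tag{6}$$
The maximum exists because $A$ is lower semicontinuous by Fatou's lemma, and (4) gives $A(h)\ge2h-2r(2D)$. It is positive because $A(h)=o(h)$ as $h\downarrow0$. Let $h^*$ be a maximizer.

### 3.2. Optimal Policy

**Definition 1 (Trials).** Let $\ell=\lceil\sqrt L\rceil$, $J=\lceil\log^2\Lambda\rceil$ and $B=\lceil JL\log\Lambda\rceil$. A card that misses within its first $\ell$ impressions is discarded, which finishes its trial. Otherwise it *passes*, and its trial finishes at its $J$-th miss or its $B$-th impression, whichever comes first. It then enters the *catalog* with estimate $\hat\varepsilon=J/T$, where $T$ is the length of the trial. An *experiment* shows the user the lowest-numbered card that they have not seen and whose trial is unfinished, opening a card if necessary.

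**Definition 2 (Veteran policy $\pi^{\rm vet}$).** Suppose a type $k$ user arrives after $m\Lambda$ experimental misses. Show the user, in increasing order of $\hat\varepsilon$, all catalog cards with
$$\hat\varepsilon+\frac{q_k}{\delta_k}\le\frac1{L\,P_{h^*}(m)},\tag{7}$$
where $1/0=\infty$. If the user survives these cards, show experiments until they churn.

**Theorem 1 ($\pi^{\rm vet}$ is asymptotically optimal).** *For every prior and population as in Section 2.1,*
$$\lim_{\Lambda\to\infty}\frac{\mathcal R^*}{\Lambda L}=\lim_{\Lambda\to\infty}\frac{\mathcal R(\pi^{\rm vet})}{\Lambda L}=v .$$
*If $\kappa_k/\delta_k$ is the same for all $k$, then $\pi^{\rm vet}$ does not use the type of any user.*

Without base churn, the area in (6) can be evaluated.

**Theorem 2 (Superlinear engagement).** *Suppose $q_k=0$ for all $k$. Define*
$$\varphi(w)=\sum_k\lambda_ke^{-\delta_kw},\qquad \Psi(u)=\int_0^\infty\max\{1,u/w\}^{1/(\beta+1)}\varphi(w)\,dw .$$
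*Then*
$$\mathcal R^*\sim\frac{\beta+1}{\beta+2}\left(\frac{c\,\gamma}{\int_0^\infty\Psi(u)^{-(\beta+2)}\,du}\right)^{1/(\beta+1)}\Lambda^{1+1/(\beta+1)}.$$

**Interpreting the policy.** When $q_k=0$, the coefficient of CWL is proportional to $\delta_k$, so two-stage experiments are allocated by sensitivity to misses. In (7), that sensitivity cancels. A miss can be spent on the catalog, where it buys about $1/\varepsilon$ clicks, or on screening one more card. A user's type determines how many misses they have to spend, but it does not change this exchange rate.

Base churn does change it, because collecting clicks takes many impressions while screening takes few. Users with high $q_k/\delta_k$ are therefore experimented on sooner.

Without base churn, the policy also protects newcomers. Once $m$ is bounded away from zero, a user receives order $L$ impressions before their first experiment. This happens even though churn probabilities do not vary with tenure.

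### 3.3. Cost of Blind Randomization

We extend the blind randomization of CWL as follows. A *blind policy* runs the trials of Definition 1. Before seeing a user's type, it decides whether that user is a *tester*, using the history and randomization in any way. Testers receive only experiments. Other users receive only catalog cards. Let $\mathcal R^{\rm blind}$ be the supremum of $\mathcal R(\pi)$ over blind policies.

**Theorem 3 (Optimal vs. blind).** *We have*
$$\lim_{\Lambda\to\infty}\frac{\mathcal R^{\rm blind}}{\Lambda L}=v^{\rm blind}:=\max_{0\le f\le1}(1-f)\,r(fD).$$
*If all $q_k=0$, the best fraction of testers is $f=1/(\beta+2)$, and*
$$1<\chi(\beta)\le\frac{v}{v^{\rm blind}}<(\beta+2)^{1/(\beta+1)}.$$
*Here $\chi(\beta)$ is the ratio for a single user type, which does not depend on $\delta$. Populations with two types approach the upper bound.*

Heterogeneity can thus only increase the advantage of $\pi^{\rm vet}$, although neither policy uses types to select its subjects. Survival does the selection: the users who outlast the catalog tend to be those who can absorb the most experiments.

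## 4. Numerical Study

Take a uniform prior, one user type and no base churn. For $\varphi(w)=e^{-w}$ we have $\Psi(u)=\sqrt{\pi u}\,\mathrm{erf}(\sqrt u)+e^{-u}$, and quadrature gives $\int_0^\infty\Psi^{-3}\approx0.746$. Rescaling by $\delta$, for large $\Lambda$,
$$\mathcal R^*\approx0.546\,\Lambda^{3/2}/\delta,\qquad \mathcal R^{\rm blind}\approx0.482\,\Lambda^{3/2}/\delta .$$

| $\beta$ | Growth of $\mathcal R^*$ | Gain with identical users | Supremum of the gain |
|---|---|---|---|
| 1 | $\Lambda^{3/2}$ | 13% | 73% |
| 2 | $\Lambda^{4/3}$ | 5.5% | 59% |

**Table 1.** Limiting gain over blind randomization without base churn. The third column is computed by quadrature.

The NetEase prior fitted in CWL has $\beta\approx22.6$, for which the supremum is about 14.5%. This is not a forecast for that platform. Its base churn is substantial, and with so thin a tail, $L$ is only about 2 for two million users. The limit is most relevant when excellent content is reasonably common and a miss is a rare event, such as a dislike.

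## 5. Conclusions

When users leave mainly because of misses, learning creates increasing returns to audience size, with an exponent set by the upper tail of the CTR prior. To first order, the platform does best by experimenting on users who have already seen its good content. The only information about a user's type that it needs is $q_k/\delta_k$.

Our constants assume that users are served one after another and that cards do not go stale. Simultaneous users and perishable cards lead to different control problems, which we leave open. We have also not analyzed randomization of individual impressions, as opposed to users.

## References

Anonymous. n.d. Churning while learning: Maximizing user engagement in a recommendation system. Manuscript, authors blinded for review.

Ariu, K., N. Ryu, S.-Y. Yun, A. Proutière. 2020. Regret in online recommendation systems. *NeurIPS*. arXiv:2010.12363.

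Ben-Porat, O., L. Cohen, L. Leqi, Z. C. Lipton, Y. Mansour. 2022. Modeling attrition in recommender systems with departing bandits. *AAAI*. arXiv:2203.13423.

Berry, D. A., R. W. Chen, A. Zame, D. C. Heath, L. A. Shepp. 1997. Bandit problems with infinitely many arms. *Annals of Statistics* **25**(5) 2103–2116.

Bertsekas, D. P., D. A. Castañon. 1999. Rollout algorithms for stochastic scheduling problems. *Journal of Heuristics* **5** 89–108.

Bonald, T., A. Proutière. 2013. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*.

Chan, H. P., S. Hu. 2018. Infinite arms bandit: Optimality via confidence bounds. arXiv:1805.11793.

Hagiu, A., J. Wright. 2023. Data-enabled learning, network effects, and competitive advantage. *RAND Journal of Economics* **54**(4).

Shen, Y., Y. Yan, W. Li, C. Zhu. 2026. The price of isolation: Estimating the ecosystem cost of symmetric two-sided A/B testing. arXiv:2608.04432.

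Su, Y., et al. 2023. Long-term value of exploration: Measurements, findings and algorithms. arXiv:2305.07764.

Yang, Z., X. Liu, L. Ying. 2022. Exploration, exploitation, and engagement in multi-armed bandits with abandonment. arXiv:2205.13566.

## Appendix A: Supporting Lemmas

Throughout the appendices, fix $b$ with $\gamma<b<\min\{\beta,1\}$. Then $\mathbb E[\varepsilon^{-b}]<\infty$.

**Lemma 1 (One user).** *At the arrival of a type $k$ user, condition on the history and on information that determines the miss rates of a finite set $\mathcal C$ of cards. Let $C$ count the user's impressions from $\mathcal C$, and let $Y$ count their misses outside $\mathcal C$. Under any policy,*
$$\mathbb E[C]\le\#\{j\in\mathcal C:L\varepsilon_j\le1\}+L/\delta_-.\tag{A.1}$$
*Suppose also that, for some $m\ge0$ and $\eta>0$,*
$$\#\{j\in\mathcal C:L\varepsilon_j\le x\}\le L(mx^\beta+\eta)\quad\text{for all }0\le x\le1/\eta.\tag{A.2}$$
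*Then for every $P\ge0$,*
$$\mathbb E[C/L+PY]\le H_k(m,P)+e_\eta,\qquad e_\eta:=\eta+\eta/\delta_-+2/L .$$

*Proof.* An impression with $L\varepsilon>x$ causes churn with probability at least $\delta_kx/L$. So cards of $\mathcal C$ with $L\varepsilon>x$ receive at most $L/(\delta_kx)$ impressions in expectation. Taking $x=1$ gives (A.1).

For the second claim, set aside the cards with $L\varepsilon>1/\eta$ and the best $\lceil\eta L\rceil$ cards. Together they contribute at most $Le_\eta-1$ to $\mathbb E[C]$. Relabel the remaining cards so that $\varepsilon_1\le\varepsilon_2\le\cdots$. By (A.2), $j\le Lm(L\varepsilon_j)^\beta$; in particular, no cards remain if $m=0$. With $g_j=q_k+\delta_k\varepsilon_j$, it follows that
$$\sigma_j:=\prod_{i\le j}(1-g_i)\le S_k(j/L,m).$$

Let $z_j=g_j\,\mathbb P(\text{card }j\text{ is shown})$, the probability of churn immediately after card $j$. Draw in advance, independently for each card, whether it would cause churn if shown. This gives $\sum_{i\le j}z_i\le1-\sigma_j$. Since the user churns at most once, we also have $\sum_jz_j+\delta_k\mathbb E[Y]\le1$.

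Put $Q=LP/\delta_k$. The weights $(1/g_j-Q)^+$ are nonincreasing, so summation by parts gives
$$
\begin{aligned}
\sum_j\frac{z_j}{g_j}+LP\,\mathbb E[Y]
&\le Q+\sum_jz_j\Big(\frac1{g_j}-Q\Big)^+\\
&\le Q+\sum_j(\sigma_{j-1}-\sigma_j)\Big(\frac1{g_j}-Q\Big)^+
=\sum_{j\le j^*}\sigma_{j-1}+Q\sigma_{j^*},
\end{aligned}
$$
where $j^*$ is the number of positive weights. Taking $t=j^*/L$ in (2) shows that the right side is at most $1+LH_k(m,P)$. □

**Lemma 2 (Trials).** *Consider a policy that shows only experiments and catalog cards. Let $m_i\Lambda$ be the number of experimental misses before user $i$, and fix $X>0$.*

*(a) The expected number of experiments is $o(\Lambda L)$.*

*(b) At the arrival of user $i$, there are $L(m_ix^\beta+o_P(1))$ opened cards with $L\varepsilon\le x$. The same estimate holds for catalog cards with $L\hat\varepsilon\le x$.*

*(c) Suppose user $i$ has type $k$ and is shown these catalog cards in increasing order of $\hat\varepsilon$. Put $t=m_ix^\beta$. Given the history and all miss rates, the user survives them with probability $S_k(t,m_i)+o_P(1)$ and makes $L\big(\int_0^tS_k(s,m_i)\,ds+o_P(1)\big)$ expected clicks on them.*

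*The errors are uniform over $i$ and $x\in[0,X]$.*

*Proof.* Draw each card's sequence of experimental outcomes in advance, so that the trials are i.i.d. Let $T'$ be the time of the $J$-th miss in this sequence.

(a) Since $T\le\min\{T',B\}$,
$$\mathbb E[T]\le\mathbb E\min\{J/\varepsilon,B\}\le J(B/J)^{1-b}\,\mathbb E[\varepsilon^{-b}]=o(L).$$
Now apply Wald's identity and Observation 2.

(b) A card passes with probability $\mathbb E(1-\varepsilon)^\ell\le\ell^{-b}\mathbb E[\varepsilon^{-b}]=o(1/J)$. By Wald's identity and Markov's inequality, the number of opened cards that pass and their total number of experimental misses are both $\Lambda\, o_P(1)$. Every other finished card has missed exactly once.

At any time, let $j$ be the lowest-numbered unfinished card. Every user who has opened a card numbered at least $j$ has seen card $j$, so there are fewer than $B$ such users. By Observation 2, with probability tending to one, all but the last $O(B\log\Lambda)=o(\Lambda)$ opened cards are finished at all times. The number of cards opened before user $i$ is therefore $\Lambda(m_i+o_P(1))$, uniformly in $i$. By Observation 1, we may restrict attention to the first $3D\Lambda$ cards.

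Fix $m$ and $x$. By (1), the number of cards with $L\varepsilon\le x$ among the first $\lfloor m\Lambda\rfloor$ is binomial with mean $L(mx^\beta+o(1))$. The same holds if we count only cards that pass, because $(1-x/L)^\ell\to1$. By Chebyshev's inequality, both counts divided by $L$ converge to $mx^\beta$ in probability. Monotonicity in $m$ and $x$ makes this uniform on compact sets. This proves the claim for opened cards, and also for catalog cards counted by their true miss rates.

Given $\varepsilon$, the variable $\varepsilon T'$ is a sum of $J$ independent variables with mean one and exponential tails, uniformly in $\varepsilon$. Hence for each $\eta>0$ there is $c_\eta>0$ such that
$$\mathbb P(|\varepsilon T'/J-1|>\eta)\le2e^{-c_\eta J}=o(1/\Lambda).$$
A catalog card has $\hat\varepsilon=\max\{J/T',J/B\}$, and $LJ/B\to0$. A union bound thus gives $L|\hat\varepsilon-\varepsilon|=o_P(1)$, uniformly over catalog cards with $L\min\{\varepsilon,\hat\varepsilon\}\le X$. This completes (b).

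(c) By (b) and the last estimate, the cards shown number $L(m_ix^\beta+o_P(1))$, and their miss rates sum to
$$\int_0^xz\,d(m_iz^\beta)+o_P(1)=\gamma m_ix^{\beta+1}+o_P(1).$$
With probability tending to one, all these miss rates are $O(1/L)$. Therefore
$$\prod(1-q_k-\delta_k\varepsilon)=\exp\left(-\kappa_km_ix^\beta-\delta_k\gamma m_ix^{\beta+1}\right)+o_P(1)=S_k(t,m_i)+o_P(1).$$
For the clicks, divide $[0,x]$ into short intervals. The probability of reaching a card in one interval lies between the survival probabilities at its endpoints, and the card is clicked with probability $1-O(1/L)$. By (b), the resulting bounds converge to lower and upper Riemann sums for the stated integral. These sums converge uniformly over $m_i\le2D$ as the mesh tends to zero. □

## Appendix B: Omitted Proofs

### Proof of Theorem 1: upper bound

Fix any sequence of policies. Reveal each card's miss rate to the platform at its first miss, and call the card *exposed* from then on. A policy may ignore this information, so it suffices to bound policies that have it.

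Let $\mathcal F_i$ be the information available before the type of user $i$ is seen. Let $C_i$ count that user's impressions of previously exposed cards, and let $Y_i\le G_i$ count the cards the user exposes. Put $m_i=\Lambda^{-1}\sum_{j<i}Y_j$.

*Step 1: Unexposed cards earn little.* A card is shown at most $\Lambda$ times. By Wald's identity, the expected number of impressions of unexposed cards is at most
$$\mathbb E[N]\;\mathbb E\min\{1/\varepsilon,\Lambda\}=O(\Lambda^{2-b})=o(\Lambda L),$$
since $1-b<1/(\beta+1)$. It remains to bound $\sum_i\mathbb E[C_i]$.

*Step 2: Good cards cannot be found faster than by random sampling.* Fix $x>0$ and put $p=F(x/L)$. Let $Z_j$ be the current posterior probability that $L\varepsilon_j\le x$, and let $W=\sum_j(Z_j-p)$. Unopened cards contribute zero to this sum.

The posterior factorizes over cards, so each impression changes only one $Z_j$. The $Z_j$ are therefore orthogonal martingales, indexed by the number of impressions. Conditional Jensen's inequality and Observation 2 give, at every time,
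$$\mathbb E(Z_j-p)^2\le\mathbb E\left[\mathbb I\{N\ge j\}\,(\mathbb I\{L\varepsilon_j\le x\}-p)^2\right]\le p\,\mathbb P(N\ge j).$$
By Doob's inequality, $\mathbb E[\sup W^2]\le4p\,\mathbb E[N]=O(L)$.

An unexposed card with $s$ clicks has $Z_j\ge p$, because its likelihood $(1-\varepsilon)^s$ is nonincreasing in $\varepsilon$. An exposed card has $Z_j=\mathbb I\{L\varepsilon_j\le x\}$. Hence, at the arrival of every user $i$,
$$\#\{\text{exposed }j:L\varepsilon_j\le x\}\le p\Lambda m_i+\sup|W|.\tag{B.1}$$

Fix $\eta\in(0,1)$. Apply (B.1) on a finite grid of $[0,1/\eta]$ along which $2Dx^\beta$ has increments at most $\eta/2$. By (1) and Observation 1, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which $m_{\Lambda+1}\le2D$ and, for every $i$, the exposed cards satisfy (A.2) with $m=m_i$.

*Step 3: Summing over users.* Put $c_i=\mathbb E[C_i/L\mid\mathcal F_i]$ and $y_i=\mathbb E[Y_i\mid\mathcal F_i]$. Condition (A.2) for user $i$ is $\mathcal F_i$-measurable. So on $\mathcal E$, Lemma 1 gives
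$$c_i+Py_i\le H(m_i,P)+e_\eta\qquad\text{for all $i$ and all }P\ge0 .$$

Let $\bar m$ be the least positive multiple of $\eta$ that is at least $m_{\Lambda+1}$, and let $h=r(\bar m)$. On $\mathcal E$, this random $h$ lies in a finite set that does not depend on $\Lambda$. By (5), $H(m_i,P_h(m_i))=h$ for every $i$. Thus
$$\frac1\Lambda\sum_ic_i\le h+e_\eta-\frac1\Lambda\sum_iP_h(m_i)Y_i+\frac1\Lambda\sum_iP_h(m_i)(Y_i-y_i).$$
For each fixed $h$, the last term is a martingale average with variance $O(1/\Lambda)$. It is therefore $o_P(1)$ simultaneously over the finite set. Since $P_h$ is nonincreasing and vanishes beyond $\bar m$,
$$\frac1\Lambda\sum_iP_h(m_i)Y_i\ge\int_0^{m_{\Lambda+1}}P_h(m)\,dm\ge A(h)-\frac{\eta h}{D}.$$
Consequently, $\Lambda^{-1}\sum_ic_i\le v+O(\eta)+o_P(1)$.

Finally, (A.1) and (B.1) with $x=1$ bound every $c_i$ by
$$\frac{F(1/L)\sum_jG_j+\sup|W|}{L}+\frac1{\delta_-},$$
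which has a bounded second moment. By uniform integrability, we may take expectations. Letting $\eta\downarrow0$ gives $\limsup\mathcal R^*/(\Lambda L)\le v$.

### Proof of Theorem 1: lower bound

Run $\pi^{\rm vet}$. Now let $m_i$ be as in Lemma 2, and put $P_i=P_{h^*}(m_i)$. For user $i$, of type $k_i$, let $C_i$ count catalog clicks, $E_i$ experiments, and $Y_i$ experimental misses. Let $I_i$ indicate that the user reaches the experiments. Let $\mathcal G_i$ contain all miss rates and the history before user $i$.

Fix $X>0$, and note that (7) is equivalent to $L\hat\varepsilon\le x_k(P_i)$. If $x_k(P_i)\le X$, then Lemma 2(c) and (3) give
$$\mathbb E\left[C_i/L+P_iI_i/\delta_k\mid\mathcal G_i,\ k_i=k\right]=H_k(m_i,P_i)+o_P(1).$$
If $x_k(P_i)>X$, then $P_i<1/X$. Beyond $t=m_iX^\beta$, the function $S_k$ decays at rate at least $\delta_kX$. Applying Lemma 2(c) with $x=X$, the same conditional expectation is at least
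$$H_k(m_i,0)-\frac1{\delta_kX}-o_P(1)\ge H_k(m_i,P_i)-\frac2{\delta_kX}-o_P(1).$$
Average over types and use $H(m_i,P_i)\ge h^*$. The conditional expectations are nonnegative and the errors are uniform in $i$, so
$$\frac1\Lambda\sum_i\mathbb E\left[\frac{C_i}{L}+\frac{P_iI_i}{\delta_{k_i}}\right]\ge h^*-\frac2{\delta_-X}-o(1).\tag{B.2}$$

A user who reaches the experiments almost surely churns during them. Summing the churn probabilities over these impressions gives
$$\mathbb E[I_i\mid\mathcal G_i,k_i]=\mathbb E[\delta_{k_i}Y_i+q_{k_i}E_i\mid\mathcal G_i,k_i].\tag{B.3}$$
We have $P_i\le h^*/D$ and $q_k=O(1/L)$. By Lemma 2(a), replacing $I_i/\delta_{k_i}$ with $Y_i$ therefore changes the left side of (B.2) by $o(1)$. Since $P_{h^*}$ is nonincreasing, with total variation at most $h^*/D$,
$$\frac1\Lambda\sum_iP_iY_i\le A(h^*)+\frac{h^*}{D}\cdot\frac{\max_iG_i}{\Lambda}.$$
The last term has expectation $o(1)$. Letting $\Lambda\to\infty$ and then $X\to\infty$ gives
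$$\liminf\frac{\mathcal R(\pi^{\rm vet})}{\Lambda L}\ge h^*-A(h^*)=v.\qquad\square$$

### Proof of Theorem 2

Let $m,P>0$. When $\kappa=0$, the maximizer (3) is $t=mP^{-\beta}$ for every type. Put $u=\gamma mP^{-(\beta+1)}$, so that $\gamma t=Pu$ and $S_k(s,m)=\exp(-\delta_ku(s/t)^{1/\gamma})$. Substituting $w=u(s/t)^{1/\gamma}$ in (2) gives
$$H(m,P)=P\int_0^u(u/w)^{1-\gamma}\varphi(w)\,dw+P\int_u^\infty\varphi(w)\,dw=P\,\Psi(u).$$
For fixed $P$, we have $dm=\gamma^{-1}P^{\beta+1}du$. The area of $\{H<h\}$ is therefore
$$A(h)=\int_0^\infty\!\!\int_0^{h/\Psi(u)}\frac{P^{\beta+1}}{\gamma}\,dP\,du=\frac{\mathcal I\,h^{\beta+2}}{\beta+2},\qquad \mathcal I:=\frac1\gamma\int_0^\infty\Psi(u)^{-(\beta+2)}du .$$
This integral is finite because $\Psi(u)$ is at least a positive multiple of $\max\{1,u\}^{1/(\beta+1)}$. Maximizing in (6) gives $h^*=\mathcal I^{-1/(\beta+1)}$ and $v=\frac{\beta+1}{\beta+2}h^*$. Now apply Theorem 1. □

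### Proof of Theorem 3

*The limit.* Lemma 2 applies to blind policies. By part (a), testers contribute $o(\Lambda L)$ expected clicks. Let $\hat f$ be the realized fraction of testers. Each $G_i$ is independent of the history and of the decision to make user $i$ a tester. A martingale variance bound therefore gives
$$m_{\Lambda+1}\le\Lambda^{-1}\sum_{\text{testers }i}G_i=\hat fD+o_P(1).$$

For each other user, condition on the history, on that decision, and on all miss rates. Apply Lemma 1 with $P=0$ and with $\mathcal C$ the set of opened cards. By Lemma 2(b), with probability tending to one, every such user $i$ has at most $L(r(m_i)+e_\eta)$ conditional expected clicks. The sum of these conditional expectations, divided by $\Lambda L$, is thus at most
$$(1-\hat f)\,r(\hat fD)+e_\eta+o_P(1)\le v^{\rm blind}+e_\eta+o_P(1).$$

To take expectations, let $U$ count the opened cards with $L\varepsilon\le1$, and put $p=F(1/L)$. Wald's second identity gives $\mathbb E(U-pN)^2\le p\,\mathbb E[N]$, so $\mathbb E[U^2]=O(L^2)$. Uniform integrability now follows from (A.1). Letting $\eta\downarrow0$ proves the upper bound.

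Conversely, make the first $\lfloor f\Lambda\rfloor$ users testers. By (B.3) and Lemma 2(a), their total number of misses has mean $fD\Lambda-o(\Lambda)$. That total is also at most the sum of their $G_i$. The difference is nonnegative with mean $o(\Lambda)$, so the total is $\Lambda(fD+o_P(1))$.

Show every later user the whole catalog in increasing order of $\hat\varepsilon$. By Lemma 2(c), with $X$ arbitrarily large, each yields at least $L(r(fD)-o(1))$ expected clicks. This proves the limit.

*The ratio.* Now let $\kappa=0$. Direct integration gives
$$r(m)=a\,m^{1/(\beta+1)},\qquad a=\Gamma(1+\gamma)\,\gamma^{-\gamma}\sum_k\lambda_k\delta_k^{-\gamma}.$$
Hence the best fraction is $f=1/(\beta+2)$, and
$$v^{\rm blind}=\frac{\beta+1}{\beta+2}\,a\left(\frac{D}{\beta+2}\right)^{1/(\beta+1)}=\max_{h\ge0}\{h-A_0(h)\},\qquad A_0(h):=\Big(\frac ha\Big)^{\beta+1}\frac hD .$$
Here $A_0(h)$ is the area of the rectangle $\{\max(r(m),PD)<h\}$. By the proof of Theorem 2, $A=\theta A_0$ for a constant $\theta$. Therefore $v/v^{\rm blind}=\theta^{-1/(\beta+1)}$.

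The region $\{r(m)+PD<h\}$ has area $A_0(h)/(\beta+2)$. Both inequalities in (4) are strict for $m,P>0$, because the objective in (2) strictly increases and then strictly decreases. Thus $1/(\beta+2)<\theta<1$, which gives
$$1<v/v^{\rm blind}<(\beta+2)^{1/(\beta+1)}.$$

*Identical users are the best case.* Use the coordinates $\xi=r(m)$ and $\zeta=PD$. Then $\theta$ is the measure of $\{H<1\}$ under $d(\xi^{\beta+1})\,d\zeta$. In (2), restrict the cutoffs so that all types have the same survival probability $e^{-z}$. This gives
$$H\ge\sup_{z\ge0}\left\{\frac{\xi}{\Gamma(\gamma)}\int_0^zw^{\gamma-1}e^{-w}\,dw+\zeta e^{-z}\right\},$$
with equality for a single type. As a function of $(\xi,\zeta)$, the right side depends only on $\beta$. A single type therefore maximizes $\theta$, whatever its $\delta$.

*Sharpness.* Take two types with $\delta_1=1/2$, $\delta_2=d$ and $\lambda_2=d^{\,b}$, and let $d\downarrow0$. Since $b>\gamma$, the share of type 1 in $a$ tends to one. Since $b<1$, the share of type 2 in $D$ tends to one. Taking $t\to\infty$ for type 1 and $t=0$ for type 2 in (2) gives
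$$H(m,P)\ge(1-o(1))\,(r(m)+PD),$$
uniformly in $(m,P)$. Hence $\theta\to1/(\beta+2)$, and the ratio tends to $(\beta+2)^{1/(\beta+1)}$. □
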